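# When can ignorable missingness imitate a high-dimensional changepoint?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partially observed, high-dimensional time series appears to change in mean. How large must the change be before it cannot be blamed on values that are missing at random? We study this question in the model of Follain, Wang and Samworth, where the $j$th of $p$ series is observed with probability $q_j$ at each of $n$ times. We keep the law of the data and the law of the missingness pattern, and weaken only their independence to missingness at random. The likelihood is unaffected, but the detection boundary can move by a polynomial factor. For changes away from the ends of the series, and under a mild condition on the observation rates, we determine the boundary for every sparsity level and every vector of rates. Our bounds match up to constants when $p$ is at most polynomial in the number of observations per series. For dense changes, the familiar rate $\sqrt p$ becomes
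$$\sqrt p+\sum_{j=1}^p\frac{\delta_j}{\sqrt{\log(e+p\delta_j^2)}},\qquad\text{where }\delta_j^2\asymp\frac{1-q_j}{nq_j}.$$
The upper bound is attained by a test whose level is guaranteed under every missing at random mechanism. The lower bound uses a two-stage sampling scheme that imitates a change. Applied to the noise coordinates alone, the same scheme conceals a real change, and we use this to find the threshold for consistent changepoint estimation up to logarithmic factors.

*Key words*: changepoint detection; missing at random; high-dimensional data; incidental parameters; minimax testing

## 1 Introduction

Analyses of incomplete data rest on an assumption about why values are absent. The pattern of missingness may be independent of the data (missing completely at random, MCAR), or it may depend on the data only through the observed values (missing at random, MAR). The second assumption is often more plausible. A sediment core, for instance, can be sampled in any order, and a laboratory may return to part of it after seeing its first measurements. MAR mechanisms are called ignorable because they factor out of the likelihood (Rubin, 1976). Rubin pointed out that they can still alter sampling distributions, but this leaves open whether a well-designed procedure needs to lose any power.

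Follain, Wang and Samworth (2022) studied a sparse change $\theta\in\mathbb R^p$ in the mean of $p$ Gaussian series of length $n$, where each entry of series $j$ is observed with probability $q_j$, independently of everything else. In their theory, signal and missingness interact through $\|\theta\|_{2,\boldsymbol q}^2:=\sum_jq_j\theta_j^2$. This quantity does not involve the observation rates of the coordinates that do not change.

Our aim is to find what happens in their model when MCAR is weakened to MAR. Since we retain the law of the pattern, the weakening cannot be detected from the pattern alone. It turns out that a second functional of the observation rates appears,
$$\Gamma\asymp\sum_{j=1}^p\sqrt{\frac{1-q_j}{nq_j}},$$
to which the noise coordinates contribute fully. Ignoring logarithms, the value of $n\|\theta\|_{2,\boldsymbol q}^2$ needed to detect or locate a $k$-sparse change rises from $\min(k,\sqrt p)$ to $\min(k,\sqrt p+\Gamma)$. For dense changes and a common rate $q\le1/2$, MAR therefore begins to cost something when the number of series exceeds the order of $nq$.

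In Section 2, we construct a test that is valid under every MAR mechanism. Section 3 gives its power (Theorem 1) and a matching lower bound (Theorem 2), with the logarithmic factors identified. It also treats estimation of the changepoint (Theorem 3), and shows that mechanisms depending only on the past cost nothing (Proposition 1). Section 4 discusses extensions and limitations. Proofs are in Section 5 and the Appendix.

With complete data, the minimax rate for detecting a sparse change is due to Liu, Gao and Samworth (2021). For changes away from the ends of the series, it reduces to the sequence model rate of Collier, Comminges and Tsybakov (2017). Later work on mean changes with missing values includes Liu and Safikhani (2025) and, for two samples, Yadav (2026), both under MCAR. Liu and Chen (2026) allow MAR within each time point. Their permutation test requires the incomplete observations to be independent over time, which excludes the mechanisms studied here. Ma et al. (2024) study estimation under missingness not at random. We know of no earlier minimax theory for our problem.

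Our arguments draw on several existing ideas. Adaptive sampling biases sample means (Shin, Ramdas and Rinaldo, 2019), and small biases accumulate over incidental parameters (Neyman and Scott, 1948). Hendriksen, de Heide and Grünwald (2021) show that invariant Bayes factors tolerate optional stopping when the stopping rule is itself invariant. Our lower bound exploits rules that are not, and these belong to the randomised monotone class of Robins and Gill (1997). Our test combines a mixture likelihood, as in Xie and Siegmund (2013), with minimisation over nuisance parameters, as in Wasserman, Ramdas and Balakrishnan (2020). Rates with squared logarithms like that in Corollary 1 occur for a different composite null in Carpentier and Verzelen (2019).

We write $[n]:=\{1,\ldots,n\}$, use $\circ$ for the entrywise product, and let $\|\theta\|_0$ count the non-zero entries of $\theta$. The squared Hellinger distance $H^2(P,Q):=\int(\sqrt{dP}-\sqrt{dQ})^2$ is jointly convex and subadditive over products, and $H$ bounds the total variation distance. The constants $c,C>0$ may change between appearances. Unless stated otherwise, they are universal.

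## 2 Methodology

Let $X=\boldsymbol\mu+W\in\mathbb R^{p\times n}$, where $W$ has independent $N(0,1)$ entries. The first $z$ columns of $\boldsymbol\mu$ equal an unknown baseline $\mu\in\mathbb R^p$, and the others equal $\mu+\theta$. We observe $(X\circ\Omega,\Omega)$, where $\Omega=(\omega_{j,t})\in\{0,1\}^{p\times n}$.

The *mechanism* is $g(\omega\mid x):=\mathbb P(\Omega=\omega\mid X=x)$. It is MAR if, for every $\omega$, it depends on $x$ only through $x\circ\omega$. For $\boldsymbol q\in(0,1]^p$, let $\mathsf B_{\boldsymbol q}$ be the law under which the $\omega_{j,t}\sim\mathrm{Bern}(q_j)$ are independent.

Fix $\tau\in(0,1/3]$ such that $n_0:=n\tau$ is an integer, and let $k\in[p]$. We use four classes of distributions.

- $\mathcal P_0$: there is no change, and the mechanism is MAR but otherwise arbitrary.
- $\mathcal P_0(\boldsymbol q)$: the subclass of $\mathcal P_0$ in which $\Omega\sim\mathsf B_{\boldsymbol q}$.
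- $\mathcal P_1^{\rm MAR}(k,\rho)$: the mechanism is MAR, $\Omega\sim\mathsf B_{\boldsymbol q}$, $n_0\le z\le n-n_0$, $\|\theta\|_0\le k$ and $n_0\|\theta\|_{2,\boldsymbol q}^2\ge\rho$.
- $\mathcal P_1(k,\rho)$: the subclass of $\mathcal P_1^{\rm MAR}(k,\rho)$ in which $X$ and $\Omega$ are independent. This is the model of Follain et al. (2022).

Define
$$m_j:=n_0q_j,\qquad\delta_j:=\sqrt{\frac{1-q_j}{m_j}},\qquad\bar\delta_j:=\sqrt{\delta_j^2+\frac ep},\qquad d_j:=\sqrt{\log(p\bar\delta_j^2)}\ge1,$$
and $\Gamma:=\sum_j\delta_j$. Thus $\delta_j$ is the coefficient of variation of the number of observations of series $j$ in a window of length $n_0$. Our rate is $\rho^*:=ka^2$, where $a>0$ is the unique solution of
$$ka^2=\sum_{j=1}^p\frac{\bar\delta_j}{d_j}\,e^{-a(a+d_j)}.\tag{1}$$
We put $D_j:=a+d_j$ and write $w_j$ for the $j$th summand in (1).

Let $L_j$ and $R_j$ count the observations of row $j$ among the first and last $n_0$ times respectively, and let $N_j:=L_j+R_j$. Let $T_j$ be $\sqrt{L_jR_j/N_j}$ times the observed mean in the last window minus that in the first. This is the MissCUSUM statistic of Follain et al. (2022) with the middle of the series left out.

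To see the difficulty, let $U_j,V_j$ be the sums of the observed noise in the two windows, and put $Z_j:=(U_j+V_j)/\sqrt{N_j}$. When there is no change,
$$\frac{V_j-U_j}{\sqrt{2m_j}}=\kappa_jT_j+\beta_jZ_j,\qquad\text{where }\kappa_j:=\sqrt{\frac{2L_jR_j}{m_jN_j}},\quad\beta_j:=\frac{R_j-L_j}{\sqrt{2m_jN_j}}.\tag{2}$$
Under MAR, the left-hand side obeys the same exponential identity as a stopped random walk (Lemma 1). But $Z_j$ cannot be computed without knowing $\mu_j$. Its coefficient $\beta_j$ is of order $\delta_j$, and the mechanism can influence its sign.

We therefore discount each row according to its imbalance. Set
$$s_j:=\frac{D_j}{100},\qquad\lambda_j:=\frac{e^{-2aD_j}}{2\rho^*D_j^2}.$$
On the event $G_j:=\{L_j,R_j\in[m_j/2,2m_j]\}$, let
$$\chi_j:=\frac{(1-2s_j\beta_j^2/\bar\delta_j)_+}{1+6s_j\bar\delta_j},\qquad F_j:=\chi_j\cosh(s_j\kappa_jT_j)\,e^{-s_j^2\kappa_j^2/2}.$$
Off $G_j$, let $\chi_j:=F_j:=0$. Our test at level $\alpha$ is
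$$\psi_\alpha:=\mathbb 1\{\mathcal E\ge1/\alpha\},\qquad\text{where }\mathcal E:=\prod_{j=1}^p(1-\lambda_j+\lambda_jF_j).$$
Once the scalar equation (1) is solved, it takes $O(np)$ operations.

## 3 Theoretical guarantees

We assume throughout that, for a sufficiently large constant $C_0\ge1$,
$$\text{for each }j\in[p],\text{ either }q_j=1\text{ or }n_0q_j(1-q_j)\ge C_0\log^2(ep).\tag{3}$$

**Theorem 1.** *Let $\alpha,\varepsilon\in(0,1)$. There exist $C_0,C_1$, depending only on $\varepsilon$, such that if (3) holds and $\rho\ge C_1\rho^*\log^2(e/\alpha)$, then*
$$\sup_{P\in\mathcal P_0}\mathbb E_P\psi_\alpha\le\alpha\qquad\text{and}\qquad\sup_{P\in\mathcal P_1(k,\rho)}\mathbb E_P(1-\psi_\alpha)\le\varepsilon.$$

The level guarantee allows the mechanism to use all rows and all times, and does not require $\Omega\sim\mathsf B_{\boldsymbol q}$. The lower bound needs only a much smaller null class. Define
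$$\Lambda:=1+\max_{j:q_j<1}\frac{\log p}{\log m_j},$$
with an empty maximum read as zero.

**Theorem 2.** *Let $\varepsilon\in(0,1)$. There exist $C_0,c_1>0$, depending only on $\varepsilon$ and $\tau$, such that if (3) holds and $\rho\le c_1\rho^*/\sqrt\Lambda$, then every test $\psi$ satisfies*
$$\sup_{P\in\mathcal P_0(\boldsymbol q)}\mathbb E_P\psi+\sup_{P\in\mathcal P_1(k,\rho)}\mathbb E_P(1-\psi)\ge1-\varepsilon.$$

If $p$ is at most a fixed power of $\min_jm_j$, then $\Lambda$ is bounded, and $\rho^*$ is the minimax separation rate for both null classes. The mechanisms used for Theorem 2 are mild. They treat the rows independently and make one data-dependent decision per row. The conditional probability of each row pattern always lies between $1/2$ and $3/2$ times its MCAR value.

**Corollary 1.** *Under (3), the following hold with universal constants.*

*(a) For every $k$,*
$$\max\Bigl\{k\log\Bigl(1+\frac{\sqrt p}k\Bigr),\frac{\min(k,\sqrt p+\Gamma)}{\log(ep)}\Bigr\}\lesssim\rho^*\lesssim k\log\Bigl(1+\frac{\sqrt p+\Gamma}k\Bigr).$$

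*(b) If $k=p$, then $\rho^*\asymp\sqrt p+\sum_j\delta_j/\sqrt{\log(e+p\delta_j^2)}$.*

*(c) If the $q_j$ are all equal and $k\ge\sqrt p$, then*
$$\rho^*\asymp\frac k{d_1^2}\log^2\Bigl(1+\sqrt{p\bar\delta_1d_1/k}\Bigr).$$

The complete-data rate is $k\log(1+\sqrt p/k)$, so MAR costs nothing when $\Gamma\lesssim\sqrt p$. Otherwise the loss can be large. Take $q_j=1/2$ for all $j$ and $k=p=n^2$. Under MCAR, a change with $\|\theta\|_2^2$ of constant order can be detected. To rule out a MAR explanation, it is necessary and sufficient that $\|\theta\|_2^2$ be of order $\sqrt{n/\log n}$.

The functional $\Gamma$ also determines when a change can be located.

**Theorem 3.** *Let $\varepsilon\in(0,1)$. There exist $C_0,C_2,c_1>0$, depending only on $\varepsilon$ and $\tau$, such that the following hold under (3).*

*(a) If $\rho\le c_1\rho^*/\sqrt\Lambda$, then every estimator $\hat z$ satisfies*
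$$\sup_{P\in\mathcal P_1^{\rm MAR}(k,\rho)}P(|\hat z-z|\ge n/6)\ge\tfrac12-\varepsilon.$$

*(b) If $\rho\ge C_2\min\{k\log(ep),\sqrt p+\Gamma\}$, then there is an estimator with*
$$\sup_{P\in\mathcal P_1^{\rm MAR}(k,\rho)}P(|\hat z-z|>\varepsilon n)\le\varepsilon.$$

By Corollary 1(a), the two thresholds agree up to logarithmic factors. In the proof of (a), all signal coordinates are MCAR. The change is concealed entirely by the way in which the noise coordinates are sampled.

Finally, call a mechanism *predictable* if, given $X$ and the earlier columns of $\Omega$, the law of column $t$ of $\Omega$ depends only on what was observed before time $t$.

**Proposition 1.** *Let $\varepsilon\in(0,1)$. There exist $C_0,C_3$, depending only on $\varepsilon$, such that under (3) some test has level $\varepsilon$ under all predictable mechanisms, and power at least $1-\varepsilon$ on $\mathcal P_1\bigl(k,C_3k\log(1+\sqrt p/k)\bigr)$.*

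The loss in Theorem 2 thus comes from the freedom to take measurements out of time order.

## 4 Extensions

Knowledge of $k$ can be avoided. The solution of (1) decreases with $k$, so rounding $k$ up to the next element of $\{1,2,4,\ldots\}\cup\{p\}$ at most doubles $\rho^*$. A Bonferroni correction over these values in Theorem 1 costs a factor of order $\log^2\log(16p)$.

Several questions remain open. The factor $\sqrt\Lambda$ leaves a gap when $p$ grows faster than every power of the sample sizes. Theorem 3 is sharp only up to logarithms, and does not give the error rate above the threshold. We have not tracked the optimal dependence on $\tau$, or tuned the constants in the test for practical use. The level of the test is unaffected by misspecifying $\boldsymbol q$, but its power guarantee assumes that $\boldsymbol q$ is known.

Our classes allow any baseline to be paired with any MAR mechanism, and the lower bounds use mechanisms centred at the true baseline. This corresponds to a sampler who knows the usual level of each series when the analyst does not.

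## 5 Proofs of main results

We first record some elementary bounds. We have $\bar\delta_j=p^{-1/2}e^{d_j^2/2}$, $ad_j\le a^2+d_j^2/4$ and $e^{d_j^2/4}\ge d_j$. Hence $w_j\ge p^{-1/2}e^{-2a^2}$, and
$$\rho^*\ge\sqrt p\,e^{-2a^2},\qquad\lambda_j\le\frac1{2\sqrt p},\qquad\rho^*\ge e^{-2}\sqrt k,\tag{4}$$
where the last bound follows by considering $a\ge1$ and $a<1$ separately.

By (3), $\delta_j^2\le1/\{C_0\log^2(ep)\}$, so $\bar\delta_j^2\log(ep)\le1+e$. Together with (1), this gives
$$w_j\le\bar\delta_j\le2,\qquad\max(a^2,d_j^2)\le2\log(ep),\qquad\bar\delta_jD_j\le6.\tag{5}$$

### 5.1 Proof of Theorem 1

*Level.* For $\eta\in(0,1]$ and $b,y\in\mathbb R$, we claim that
$$(1-b^2/\eta)_+\le e^{by}(1+2\eta\cosh y).\tag{6}$$
By symmetry we may assume $0<b<\sqrt\eta$. Applying $x^b\le1+bx$ with $x=(\eta/b)e^{-y}$ gives $(\eta/b)^b\le e^{by}(1+\eta e^{-y})$. Since $(\eta/b)^b\ge e^{-b^2/\eta}$, the claim follows.

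Suppose that there is no change. Fix a row, drop its index, and define
$$M(u,v):=\exp\Bigl\{\frac{(v-u)U+(v+u)V}{\sqrt{2m}}-\frac{(v-u)^2L+(v+u)^2R}{4m}\Bigr\}.$$
Write $\mathsf e_u(x):=e^{ux-u^2/2}$ and $\nu:=\sqrt{N/(2m)}$. On $G$ we have $\nu^2\in[1/2,2]$, and (2) gives $M(u,v)=\mathsf e_{u\kappa}(T)\,\mathsf e_{u\beta+v\nu}(Z)$.

Put $\eta:=s\bar\delta$, so that $\eta\le0.06$ by (5). For $u=\pm s$ and $y:=\nu(Z-u\beta)$, we have on $G$ that
$$\begin{aligned}M(u,0)+3\eta\{M(u,1)+M(u,-1)\}&=\mathsf e_{u\kappa}(T)\,e^{u\beta y/\nu+u^2\beta^2/2}\bigl(1+6\eta e^{-\nu^2/2}\cosh y\bigr)\\&\ge\mathsf e_{u\kappa}(T)\,(1-2s\beta^2/\bar\delta)_+,\end{aligned}$$
by (6). Average over $u=\pm s$ and divide by $1+6\eta$. This bounds $F$ by a convex combination, with deterministic weights, of six of the variables $M(u,v)$. The bound is trivial off $G$.

On expanding the product over rows, Lemma 1 gives $\mathbb E\mathcal E\le1$. Markov's inequality yields the level.

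*Power.* Let $P\in\mathcal P_1(k,\rho)$ and $\vartheta_j:=\theta_j\sqrt{m_j/2}$, so that $\|\vartheta\|_2^2\ge\rho/2$. Given $\Omega$, the rows are independent. On $G_j$ we have $T_j\mid\Omega\sim N(\kappa_j\vartheta_j,1)$ and $\kappa_j^2\in[1/2,2]$. Define
$$\Psi_j(x):=\log\Bigl[1+\frac{\lambda_j}2\{\cosh(s_jx/8)-1\}\Bigr].$$
By Lemma 2,
$$\log\mathbb E(\mathcal E^{-1}\mid\Omega)\le\sum_j\lambda_j(1-\chi_j)+C\sum_j\lambda_j^2e^{18s_j^2}-\sum_j\mathbb 1_{\{\chi_j\ge1/2\}}\Psi_j(\vartheta_j).\tag{7}$$

We have $\mathbb E(\beta_j^2\mathbb 1_{G_j})\le\delta_j^2$ and $P(G_j^c)\le4e^{-m_j/8}\mathbb 1_{\{q_j<1\}}$. Hence, for $C_0$ large,
$$\mathbb E(1-\chi_j)\le9s_j\bar\delta_j,\qquad P(\chi_j<1/2)\le P(G_j^c)+8s_j\delta_j\le\varepsilon/6.\tag{8}$$
Since $\lambda_js_j\bar\delta_j\le w_j/\rho^*$ and $\sum_jw_j=\rho^*$, the first sum in (7) has expectation at most 9. The second sum is at most 1, because (4) and $18s_j^2\le a^2+d_j^2/2$ give
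$$\lambda_j^2e^{18s_j^2}\le\lambda_j\bar\delta_je^{a^2}\le w_j/\rho^*.$$

For the third sum, the inequality $\cosh x-1\ge x^2e^{|x|/2}/8$ shows that $e^{\Psi_j(x)}-1\ge cx^2/\rho^*$ whenever $|x|\ge3200a$. In a $k$-sparse vector $x$, the smaller coordinates contribute at most $3200^2\rho^*$ to $\|x\|_2^2$. Therefore
$$\sum_j\Psi_j(x_j)\ge\log\bigl\{1+c\,(\|x\|_2^2/\rho^*-3200^2)_+\bigr\}.$$
This is at least 1 when $\|x\|_2^2=C'\rho^*$, for a universal $C'$. Each $\Psi_j$ vanishes at zero and is convex, being the logarithm of a positive combination of exponentials. Rescaling $\vartheta$ thus gives, for $\rho\ge2C'\rho^*$,
$$\sum_j\Psi_j(\vartheta_j)\ge\sqrt{\rho/(2C'\rho^*)}.$$

By (8) and Markov's inequality, with probability at least $1-\varepsilon/3$ the rows with $\chi_j<1/2$ account for at most half of this sum. So, with probability at least $1-2\varepsilon/3$,
$$P(\mathcal E<1/\alpha\mid\Omega)\le\alpha^{-1}\mathbb E(\mathcal E^{-1}\mid\Omega)\le\alpha^{-1}\exp\bigl(C/\varepsilon-c\sqrt{\rho/\rho^*}\bigr).$$
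This is at most $\varepsilon/3$ when $C_1$ is large. ∎

### 5.2 Proofs of Theorems 2 and 3(a)

The main step concerns a single row, whose index we drop. Let $I:=[n_0]$, $J:=[n]\setminus I$ and $m':=|J|q\ge m$. In this subsection, $R$ and $V$ denote the number and the sum of the observed values in $J$. Put $Y:=V/\sqrt R$, with $Y:=0$ if $R=0$. Call $R$ *typical* if $m'/2\le R\le2m'$.

The *centred record* of the row consists of its pattern, together with its observed values minus their overall mean. Suppose that the pattern has independent $\mathrm{Bern}(q)$ entries and that, given the pattern, the observed values have density $1+f_R(Y)$ with respect to standard Gaussian measure. We then denote the law of the centred record by $Q[f]$. Finally, let
$$\mathcal D\phi(y):=y\phi(y)-\phi'(y).$$

**Proposition 2.** *There is a universal $\epsilon_1>0$ with the following property. Suppose that $m(1-q)\ge2^{20}$, that $r\in\mathbb N$ satisfies $m^{r/5}\ge p$, and that $0<\epsilon\le\epsilon_1$. Let $(\phi_R)$ be Lipschitz functions, identically zero for atypical $R$, such that*
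$$|\phi_R(y)|+|\phi_R'(y)|\le\frac{\epsilon\delta}{\sqrt r},\qquad|y\phi_R(y)|\le\frac\epsilon{\sqrt r}.\tag{9}$$
*Then there is a MAR mechanism for an $N_n(0,I_n)$ row under which the pattern has independent $\mathrm{Bern}(q)$ entries, and the law $P$ of the centred record satisfies*
$$H^2(P,Q[\mathcal D\phi])\le C\epsilon^2/p+Ce^{-\sqrt m/3}.$$

*Proof. Step 1: the sampling scheme.* Draw $R\sim\mathrm{Bin}(|J|,q)$ and, independently, $\xi\sim\mathrm{Unif}(0,1/2)$. Let $L_0$ and $L_1$ be the quantiles of $\mathrm{Bin}(n_0,q)$ at $\xi$ and $\xi+1/2$. A fair choice between them has law $\mathrm{Bin}(n_0,q)$.

The interval $[L_0,L_1]$ has binomial mass at least $1/2$. By Fourier inversion, each atom has mass at most $\{m(1-q)\}^{-1/2}$. Hence
$$\Delta:=L_1-L_0\ge\sqrt{m(1-q)}/4=m\delta/4.$$

In the first stage, reveal uniformly random sets of $R$ entries of $J$ and $L_0$ entries of $I$. Then, with probability $(1+\tilde h)/2$, reveal $\Delta$ further entries of $I$, chosen uniformly. Here $\tilde h$ is a function of $(R,L_0,L_1)$ and the first-stage values. We will choose it to satisfy $|\tilde h|\le1/2$ and to have mean zero given $(R,L_0,L_1)$ and the first-stage positions. The mechanism is then MAR, and the pattern has the required law.

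Call $(L_0,L_1)$ *good* if both are within $m^{3/4}$ of $m$. By Bernstein's inequality, this fails with probability at most $4e^{-\sqrt m/3}$, and in that case we set $\tilde h:=0$. We also set $\tilde h:=0$ for atypical $R$, where the two laws agree.

We may generate $Q[\mathcal D\phi]$ from the same $(R,L_0,L_1)$ and a fair coin. By convexity, it then suffices to bound the squared Hellinger distance by $C\epsilon^2/p$ conditionally on a typical $R$ and a good $(L_0,L_1)$. Write $N_i:=L_i+R$. Then
$$L_1/\Delta\le8/\delta,\qquad N_0/R\le5,\qquad\Delta/N_1\le m^{-1/5}.\tag{10}$$
Expectations in the rest of this proof are under standard Gaussian measure.

*Step 2: an exact but unbounded solution.* For a pattern with $L_i$ observations in $I$, let $U_i$ be their sum, and put
$$S_i:=\mathcal D\phi(Y)+\frac{U_i\phi(Y)}{\sqrt R}=\frac{U_i+V}{\sqrt R}\,\phi(Y)-\phi'(Y).$$
The overall mean $\bar x=(U_i+V)/N_i\sim N(0,1/N_i)$ is independent of the centred record $\mathcal C_i$. Moreover, $Y-\sqrt R\,\bar x$ is a function of $\mathcal C_i$. Gaussian integration by parts in $\bar x$ therefore gives
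$$\mathbb E(S_i\mid\mathcal C_i)=0.\tag{11}$$
Define the mean-zero function of the first-stage values
$$h:=\frac{2L_1}\Delta S_0-\mathcal D\phi(Y).$$

We compute the densities that would result from using $h$ in place of $\tilde h$. On a pattern that stops after the first stage, the density of the observed values would be
$$1-h=1+\mathcal D\phi(Y)-\frac{2L_1}\Delta S_0.\tag{12}$$
On an extended pattern, it would be the average of $1+h$ over the $\binom{L_1}{L_0}$ possible first-stage sets. Since $h$ is affine in $U_0$, averaging replaces $U_0$ by $(L_0/L_1)U_1$. It thus replaces $S_0$ by $\{\Delta\,\mathcal D\phi(Y)+L_0S_1\}/L_1$, and the density would be
$$1+\mathcal D\phi(Y)+\frac{2L_0}\Delta S_1.\tag{13}$$
By (11), both (12) and (13) induce exactly the same density for the centred record as $1+\mathcal D\phi(Y)$ does.

*Step 3: a bounded solution.* Let $Z:=(U_0+V)/\sqrt{N_0}$. The first-stage values are a function of the independent pair $(\mathcal C_0,Z)$. By (9) and (10), $|h|\le C\epsilon r^{-1/2}(1+|Z|)$.

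Lemma 3 provides $\tilde h(\mathcal C_0,Z)$ with $|\tilde h|\le C\epsilon\le1/2$ such that, given $\mathcal C_0$, the difference $h-\tilde h$ is orthogonal to all polynomials in $Z$ of degree at most $r$. In particular, $\tilde h$ has mean zero, and the replacement does not affect the centred record on a pattern that stops.

On an extended pattern, fix the first-stage set. The record $\mathcal C_1$ is equivalent to $(\mathcal C_0,\mathcal C',Z')$. Here $\mathcal C'$ consists of the second-stage values minus their own mean, and $Z'$ is the standardised difference between the means of the two stages. The pair $(Z,Z')$ is Gaussian, is independent of $(\mathcal C_0,\mathcal C')$, and has squared correlation $\Delta/N_1$. Conditioning a Hermite polynomial of degree $i$ in $Z$ on $Z'$ gives the same polynomial in $Z'$, multiplied by the $i$th power of the correlation. Hence
$$\mathbb E\bigl\{\mathbb E(h-\tilde h\mid\mathcal C_1)^2\bigr\}\le(\Delta/N_1)^r\,\mathbb E(h-\tilde h)^2\le C\epsilon^2/p.$$
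Averaging over first-stage sets preserves this bound. The density produced by $\tilde h$ is at least $1/2$, so the squared Hellinger distance is at most twice the squared $L^2$ distance. ∎

*Proof of Theorems 2 and 3(a).* Let $r:=\lceil5\Lambda\rceil$. Let $\epsilon\le1/400$ be a small constant depending on $\varepsilon$, and put $\epsilon_0:=\epsilon/\sqrt r$. Until Step 4, the baseline is zero and $z=n_0$.

*Step 1: the prior.* Define
$$b_j^2:=\epsilon_0(a^2+w_j),\qquad\pi_j:=\frac{w_j}{2(a^2+w_j)}.$$
Independently over $j$, let $\theta_j=\pm b_j/\sqrt{m_j'}$ with probability $\pi_j/2$ each, and let $\theta_j=0$ otherwise. By (1), $\sum_j\pi_j\le k/2$.

The variable $\Xi:=\sum_jb_j^2\mathbb 1_{\{\theta_j\ne0\}}$ has mean $\epsilon_0\rho^*/2$ and variance at most $\epsilon_0(\rho^*/k+2)\,\mathbb E\Xi$. Also $n_0\|\theta\|_{2,\boldsymbol q}^2\ge\tau\Xi$. By Chebyshev's inequality,
$$\|\theta\|_0\le k\qquad\text{and}\qquad n_0\|\theta\|_{2,\boldsymbol q}^2\ge\tau\epsilon_0\rho^*/4\tag{14}$$
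except with probability at most $10/k+16/\rho^*$. By (4), this probability is at most $\varepsilon/4$ once $k\ge k_0(\varepsilon)$. We assume this until Step 5.

*Step 2: approximating one row.* Drop the index $j$, and put $b_R:=b\sqrt{R/m'}$. Under the prior and MCAR, the density of the observed values given the pattern is
$$1+\pi\{\cosh(b_RY)e^{-b_R^2/2}-1\}=1+\mathcal D\phi_R^\circ(Y),$$
where
$$\phi_R^\circ(y):=\pi\int_0^{b_R}\sinh(uy)e^{-u^2/2}\,du.$$
For typical $R$, we have $b_R^2\le2b^2$. Since $\pi b^2=\epsilon_0w/2$, it follows that
$$|\phi_R^\circ(y)|\le\epsilon_0w|y|e^{2b|y|},\qquad|(\phi_R^\circ)'(y)|\le\epsilon_0we^{2b|y|}.\tag{15}$$
We now construct $\phi_R$ satisfying (9), with $C\epsilon$ in place of $\epsilon$, such that for typical $R$ and $Y\sim N(0,1)$,
$$\mathbb E\bigl[\{\mathcal D(\phi_R^\circ-\phi_R)(Y)\}^2\bigr]\le C\epsilon^2/p.\tag{16}$$

If $p\delta^2\le1$, which includes the case $q=1$, take $\phi_R:=0$. The left-hand side of (16) is then
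$$\pi^2\{\cosh(b_R^2)-1\}\le2\pi^2b^4e^{2b^2}\le C\epsilon_0^2w^2e^{2a^2}\le C\epsilon_0^2\bar\delta^2\le C\epsilon^2/p.$$

If $p\delta^2>1$, then $\bar\delta\le2\delta$. For typical $R$, take
$$\phi_R(y):=\phi_R^\circ(y)\min\{1,(4D+1-|y|)_+\}.$$
We have $b\le(a+\sqrt w)/20$ and $D/d\le1+a$. Also, (5) gives $wD^2\le6(1+a)e^{-a}\le6$. On the support of $\phi_R$, where $|y|\le5D$, we therefore have $2b|y|\le aD/2+2$. By (15),
$$|\phi_R|+|\phi_R'|\le C\epsilon_0\bar\delta\,\frac Dd\,e^{-aD/2}\le C\epsilon_0\delta,\qquad|y\phi_R(y)|\le C\epsilon_0\delta D\le C\epsilon_0.$$
This verifies (9).

The difference $\phi_R^\circ-\phi_R$ is supported on $|y|\ge4D$. There $4b|y|\le y^2/10$, because $b\le D/10$. So the left-hand side of (16) is at most
$$C\epsilon_0^2w^2\int_{4D}^\infty y^4e^{-2y^2/5}\,dy\le C\epsilon_0^2\bar\delta^2e^{-d^2}=C\epsilon_0^2/p.$$

*Step 3: imitating and concealing the change.* Take $C_0$ so large that, in every row with $q<1$, both $e^{-\sqrt m/3}$ and the probability of an atypical $R$ are at most $\epsilon^2/p$. When $q=1$, $R$ is always typical. Rows with $\phi=0$ use the MCAR mechanism in both constructions below.

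To imitate the change, take $\theta=0$ and apply Proposition 2 with $\phi$ in each row. By (16) and $1+\mathcal D\phi\ge1/2$, the law of each centred record is within squared Hellinger distance $C\epsilon^2/p$ of $Q[\mathcal D\phi^\circ]$. The joint law of the centred records is therefore within total variation distance $C\epsilon$ of their law under the prior and MCAR.

To conceal the change, draw $\theta$ from the prior. Use MCAR in the rows with $\theta_j\ne0$, and apply Proposition 2 with $-\phi/(1-\pi)$ in the others, recalling that $\pi\le1/2$. By convexity, the mixture law of each centred record is within squared Hellinger distance $C\epsilon^2/p$ of
$$\pi Q[\mathcal D\phi^\circ/\pi]+(1-\pi)Q[-\mathcal D\phi/(1-\pi)]=Q[\mathcal D(\phi^\circ-\phi)].$$
By (16), the joint law is within total variation distance $C\epsilon$ of the law under MCAR and no change.

*Step 4: the unknown baseline.* Draw $\mu\sim\mathrm{Unif}[-K,K]^p$ independently and add it to every column. Translate the mechanism correspondingly, so that it acts on $X-\mu\mathbf 1^\top$. For each fixed $\mu$, the mechanism remains MAR and $\Omega\sim\mathsf B_{\boldsymbol q}$.

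The observed data are a function of $(\mathcal C,\bar x+\mu)$. Here $\mathcal C$ collects the centred records, and $\bar x$ collects the observed row means before translation (zero for an empty row). The total variation distance between the laws of $(\mathcal C,\bar x+\mu)$ and $(\mathcal C,\mu)$ is at most $\mathbb E\min\{1,\|\bar x\|_1/(2K)\}$, which tends to zero as $K\to\infty$. For small $\epsilon$ and large $K$, both comparisons in Step 3 therefore hold for the full observed data, with distance at most $\varepsilon/4$.

The first comparison and (14) prove Theorem 2. For Theorem 3(a), apply the second comparison both as it stands and with time reversed. This gives mixtures with $z=n_0$ and $z=n-n_0$ that are within distance $\varepsilon/2$ of each other. The event $\{\hat z\ge n/2\}$ entails an error of at least $n/6$ under the first, and its complement does so under the second. The claim follows from (14).

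*Step 5: bounded $k$.* If $k<k_0$, then $\rho^*\le2k_0\log(ep)$ by (5). Choose one row $j$ uniformly, set $\theta_j:=\{\epsilon\log(ep)/m_j'\}^{1/2}$, and use MCAR throughout. Then $n_0\|\theta\|_{2,\boldsymbol q}^2\ge\tau\epsilon\rho^*/(2k_0)$.

Given a pattern in which every $R$ is typical, the chi-squared divergence of this mixture from the no-change law is at most $\{(ep)^{2\epsilon}-1\}/p\le2e\epsilon$. For small $\epsilon$, both conclusions follow as in Step 4. ∎

### 5.3 Proof of Theorem 3(b)

Constants in this proof may depend on $\varepsilon$ and $\tau$. Let $\mathcal S:=n\|\theta\|_{2,\boldsymbol q}^2$ and $\delta_{\max}:=\max_j\delta_j\le C_0^{-1/2}$. Choose a grid of at most $C$ integers in $[n_0,n-n_0]$ such that every possible $z$ is within $\tau\varepsilon n/2$ of a grid point.

For a grid point $t$, let $T^{(t)}\in\mathbb R^p$ be the MissCUSUM vector. It is defined like $(T_j)$, but with windows $[1,t]$ and $(t,n]$, and with value zero if either window is empty. Let $A^{(t)}_j:=\theta_j\sqrt{q_j}\,\gamma_t$, where
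$$\gamma_t:=(n-z)\sqrt{\frac t{n(n-t)}}\quad(t\le z),\qquad\gamma_t:=z\sqrt{\frac{n-t}{nt}}\quad(t\ge z).$$
Direct calculation gives $\|A^{(t)}\|_2^2\le\mathcal S$ and
$$\tau\mathcal S\frac{|t-z|}n\le\|A^{(z)}\|_2^2-\|A^{(t)}\|_2^2\le\mathcal S\frac{|t-z|}n.$$
It therefore suffices to estimate $\|A^{(t)}\|_2^2$ to within $\tau\varepsilon\mathcal S/4$ at all grid points, with probability $1-\varepsilon$, and to let $\hat z$ maximise the estimate.

Fix $t$ and drop the superscript. Let $\iota_j$ be the largest relative deviation from its mean among the counts of row $j$ in $[1,t]$, $(t,n]$, $[1,z]$ and $(z,n]$. These counts are binomial, so $\mathbb E\iota_j^4\le C\delta_j^4$. The event $\mathcal G:=\{\max_j\iota_j\le1/2\}$ has probability arbitrarily close to one when $C_0$ is large. Define
$$\xi_j^-:=\sqrt{\frac{n-t}{ntq_j}}\sum_{u\le t}\omega_{j,u}W_{j,u},\qquad\xi_j^+:=\sqrt{\frac t{n(n-t)q_j}}\sum_{u>t}\omega_{j,u}W_{j,u},$$
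and $\xi_j:=\xi_j^+-\xi_j^-$. Let $v_j$ be the sum of the squared coefficients of the $W_{j,u}$ in $\xi_j$, so that $\mathbb Ev_j=1$ and $|v_j-1|\le\iota_j$. Replacing counts by their means in $T_j$ shows that, on $\mathcal G$,
$$T_j=A_j+\xi_j+\zeta_j,\qquad|\zeta_j|\le C\iota_j(|A_j|+|\xi_j^-|+|\xi_j^+|).\tag{17}$$

By Lemma 1, $\mathbb E\exp(x\xi_i-x^2v_i/2+y\xi_j-y^2v_j/2)=1$ for $i\ne j$. Differentiating at zero yields
$$\mathbb E\xi_i\xi_j=\mathbb E(\xi_i^2-v_i)(\xi_j^2-v_j)=0,\qquad\mathbb E\xi_j^2=1,\qquad\mathbb E(\xi_j^4-6v_j\xi_j^2+3v_j^2)=0.$$
By the Cauchy–Schwarz inequality, $\mathbb E\xi_j^4\le36\,\mathbb Ev_j^2\le C$. The same argument applies to $\xi_j^\pm$, so $\mathbb E(\zeta_j^2\mathbb 1_{\mathcal G})\le C\delta_j^2(1+A_j^2)$. Now
$$\|T\|_2^2-p-\|A\|_2^2=2\langle A,\xi\rangle+\sum_j(\xi_j^2-v_j)+\sum_j(v_j-1)+2\langle A+\xi,\zeta\rangle+\|\zeta\|_2^2,$$
and hence
$$\mathbb E\Bigl\{\bigl|\|T\|_2^2-p-\|A\|_2^2\bigr|\mathbb 1_{\mathcal G}\Bigr\}\le C\bigl(\sqrt{\mathcal S}+\sqrt p+\Gamma+\delta_{\max}\mathcal S\bigr).$$
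If $\sqrt p+\Gamma\le k\log(ep)$, Markov's inequality shows that $\|T\|_2^2-p$ has the required accuracy for large $C_0$ and $C_2$.

Otherwise, let $\|x\|_{(k)}$ be the Euclidean norm of the $k$ entries of $x$ that are largest in absolute value. Lemma 1 gives $\mathbb E(e^{x\xi_j^\pm}\mathbb 1_{\mathcal G})\le e^{x^2}$ for all $x\in\mathbb R$, so $\mathbb E(\max_j|\xi_j^\pm|\mathbb 1_{\mathcal G})\le C\sqrt{\log(ep)}$. Since $A$ is $k$-sparse, (17) yields
$$\mathbb E\Bigl\{\bigl|\|T\|_{(k)}-\|A\|_2\bigr|\mathbb 1_{\mathcal G}\Bigr\}\le C\bigl(\delta_{\max}\sqrt{\mathcal S}+\sqrt{k\log(ep)}\bigr).$$
Thus $\|T\|_{(k)}^2$ has the required accuracy. ∎

### 5.4 Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* (a) By (1) and (4),
$$e^{a^2}-1\le a^2e^{a^2}\le\frac1k\sum_j\bar\delta_j,\qquad e^{3a^2}-1\ge a^2e^{2a^2}\ge\frac{\sqrt p}k.$$
Since $\sum_j\bar\delta_j\asymp\sqrt p+\Gamma$, this gives the upper bound and the first lower bound. For the second, either $a^2\ge1/\log(ep)$, or (5) gives $w_j\gtrsim\bar\delta_j/\sqrt{\log(ep)}$ for all $j$.

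(b) The ratio $\bar\delta_j/d_j=p^{-1/2}e^{d_j^2/2}/d_j$ increases with $d_j\ge1$. If $d_i$ is the largest of the $d_j$, then (1) gives $a^2\le\bar\delta_i/d_i$. So $a^2d_j^2\le6$ for every $j$, by (5). Hence $w_j\asymp\bar\delta_j/d_j\asymp p^{-1/2}+\delta_j/d_j$.

(c) Here $a^2e^{a^2}\le e^{d_1^2/2}$, so $a\le d_1$. With $x:=ad_1$, equation (1) gives $x^2e^x\le p\bar\delta_1d_1/k\le x^2e^{2x}$. Therefore $x\asymp\log\bigl(1+\sqrt{p\bar\delta_1d_1/k}\bigr)$. ∎

*Proof of Proposition 1.* We use the following result of Collier et al. (2017). Given one observation from $N_p(\vartheta,I_p)$, one can test $\vartheta=0$ against all $k$-sparse $\vartheta$ with $\|\vartheta\|_2^2\ge C_\varepsilon k\log(1+\sqrt p/k)$, with both error probabilities at most $\varepsilon/2$.

In row $j$, retain only the first $\ell_j:=\lceil m_j/2\rceil$ observations in each of the two windows of Section 2. If any window has too few, accept. Otherwise, apply the above test to the differences of the retained sums, divided by $\sqrt{2\ell_j}$.

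Under a predictable null, the indicators of retention at time $t$, together with the whole past, are independent of column $t$ of $W$. The exponential of any fixed linear combination of the retained noise variables, compensated as in Lemma 1, is therefore a martingale in $t$. For the purposes of analysis, complete any short samples with independent $N(\mu_j,1)$ variables. The compensator is then deterministic, so the $2p$ sums have the moment generating function of independent $N(\ell_j\mu_j,\ell_j)$ variables. Our test rejects only if the test based on these completed sums does, which gives the level.

Under the alternative, (3) ensures that no sample is short with probability at least $1-\varepsilon/2$. Given such a pattern, the standardised differences have law $N_p(\vartheta,I_p)$, where $\vartheta$ is $k$-sparse and $\|\vartheta\|_2^2\ge n_0\|\theta\|_{2,\boldsymbol q}^2/4$. ∎

## Appendix: Auxiliary lemmas and proofs

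The first lemma is the standard fact that likelihood ratios have mean one under MAR.

**Lemma 1.** *Under any MAR mechanism, for every deterministic $B\in\mathbb R^{p\times n}$,*
$$\mathbb E\exp\Bigl\{\sum_{j,t}\omega_{j,t}\bigl(B_{j,t}W_{j,t}-B_{j,t}^2/2\bigr)\Bigr\}=1.$$

*Proof.* Write $\ell_\omega$ for the exponential at a fixed pattern $\omega$, and $\ell$ for its value at the complete pattern. The variable $g(\omega\mid X)\ell_\omega$ involves only the entries revealed by $\omega$. It is therefore independent of $\ell/\ell_\omega$, which has mean one. Hence
$$\sum_\omega\mathbb E\{g(\omega\mid X)\ell_\omega\}=\sum_\omega\mathbb E\{g(\omega\mid X)\ell\}=\mathbb E\ell=1.\qquad∎$$

**Lemma 2.** *Let $T\sim N(A,1)$, $u>0$, $\chi\in[0,1]$ and $\lambda\in(0,1/2]$. With $K:=\cosh(uT)e^{-u^2/2}$,*
$$\log\mathbb E\frac1{1-\lambda+\lambda\chi K}\le\lambda(1-\chi)+C\lambda^2e^{9u^2}-\mathbb 1_{\{\chi\ge1/2\}}\log\Bigl[1+\frac\lambda2\{\cosh(uA/4)-1\}\Bigr].$$

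*Proof.* We may assume that $A\ge0$, and we put $x:=uA$. Since $|T|$ is stochastically increasing in $A$, we may take $A=0$ when $\chi<1/2$.

Suppose first that $x\le4u^2+24$. Then $\mathbb EK=\cosh x$ and $\mathbb EK^2\le e^{u^2}\cosh(2x)\le e^{48}e^{9u^2}$. As $(1+y)^{-1}\le1-y+2y^2$ for $y\ge-1/2$, the left-hand side is at most
$$\lambda(1-\chi)-\lambda\chi(\cosh x-1)+C\lambda^2e^{9u^2},$$
which suffices.

Now let $x>4u^2+24$ and $\chi\ge1/2$, and put $y:=e^{x/4}\ge e^6$. Then $\mathbb P(T<A/2)\le e^{-A^2/8}\le y^{-2}$. When $T\ge A/2$, we have $\chi K\ge e^{3x/8}/4\ge y$. The expectation is therefore at most
$$\frac{1-y^{-2}}{1+\lambda(y-1)}+\frac{y^{-2}}{1-\lambda}=\frac{1+\lambda/\{y(1-\lambda)\}}{1+\lambda(y-1)}\le\frac{1+\lambda}{1+\lambda(y-1)}\le\frac1{1+\lambda y/2}.$$
Since $y\ge\cosh(x/4)-1$, the result follows. ∎

**Lemma 3.** *Let $Z\sim N(0,1)$ be independent of $\mathcal C$, let $|h(\mathcal C,Z)|\le1+|Z|$, and let $r\in\mathbb N$. There is a measurable $\tilde h(\mathcal C,Z)$ with $|\tilde h|\le C\sqrt r$ such that $\mathbb E\{(h-\tilde h)f(Z)\mid\mathcal C\}=0$ for all polynomials $f$ of degree at most $r$.*

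*Proof.* Norms are taken under standard Gaussian measure. For such polynomials, Gaussian hypercontractivity gives $\|f\|_4\le3^{r/2}\|f\|_2$ (Janson, 1997, Chapter 5). Together with $\|f\|_2\le\|f\|_1^{1/3}\|f\|_4^{2/3}$, this yields $\|f\|_2\le3^r\|f\|_1$.

Let $f_0,\ldots,f_r$ be the orthonormal Hermite polynomials. On their span, each functional $f\mapsto\mathbb E(ff_i)$ has norm at most $3^r$ with respect to $L^1$. By the Hahn–Banach theorem, there are functions $\zeta_i$ with $|\zeta_i|\le3^r$ and $\mathbb E(\zeta_if_l)=\mathbb 1_{\{i=l\}}$ for $i,l\le r$. Set
$$\tilde h:=h\mathbb 1_{\{|Z|\le4\sqrt r\}}+\sum_{i=0}^rc_i(\mathcal C)\zeta_i(Z),\qquad c_i(\mathcal C):=\mathbb E\bigl\{h\mathbb 1_{\{|Z|>4\sqrt r\}}f_i(Z)\bigm|\mathcal C\bigr\}.$$
The moment conditions hold by construction. The Cauchy–Schwarz inequality gives $|c_i|\le Ce^{-2r}$, so
$$|\tilde h|\le1+4\sqrt r+C(r+1)3^re^{-2r}\le C\sqrt r.\qquad∎$$
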